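# On the choice of centers in approximation by radial functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sums of $n$ radial functions with arbitrary continuous profiles whose centers are taken from a prescribed set $\mathcal A$. In the plane we prove that density alone forces the best possible order of approximation. Namely, if the radial functions with centers in $\mathcal A$ span a dense subspace of $C(\mathbf R^2)$, then at most $2s+3$ of these centers reproduce all polynomials of degree $s$. Hence $n$ suitable centers from $\mathcal A$ approximate the Sobolev class $W_2^{r,2}$ in $L_2$ with order $n^{-r}$, with constants independent of $\mathcal A$. The number $2s+3$ is sharp for every $s\ge2$. For arbitrary planar sets, finite or not, we bound the worst error over unit disks between two powers of a geometric characteristic of the set. In every dimension $d\ge2$ we find the least number of fixed centers that reproduce the polynomials of degree $s$, and the asymptotics of this number for free centers.

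## 1. Introduction

Let $d\ge2$. For $a\in\mathbf R^d$ put $\rho_a(x)=|x-a|^2$. With a set of centers $\mathcal A\subset\mathbf R^d$ we associate the linear space
$$\mathcal R(\mathcal A)=\operatorname{span}\{g(\rho_a):\ a\in\mathcal A,\ g\in C(\mathbf R)\}.$$
We call $g$ the profile of the radial function $g(\rho_a)$. The radial manifold $\mathcal R_n$ is the union of all the spaces $\mathcal R(a_1,\dots,a_n)$.

Let $B^d$ be the closed unit ball and $L_2=L_2(B^d)$. For a natural number $r$, the Sobolev class $W_2^{r,d}$ is the unit ball of the norm
$$\|f\|_{W_2^{r,d}}=\|f\|_{L_2}+\max_{|\alpha|=r}\|D^\alpha f\|_{L_2}.$$
We write $\operatorname{dist}(W,H,L_2)=\sup_{f\in W}\inf_{h\in H}\|f-h\|_{L_2}$. By $\mathcal P_{d,s}$ we denote the real polynomials of degree at most $s$, and by $H_s$ the harmonic ones among them. The dimension of $H_s$ is
$$N_s=\binom{s+d-1}{d-1}+\binom{s+d-2}{d-1},$$
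so that $N_s=2s+1$ in the plane. Unless stated otherwise, $c,c_1,c_2,\dots$ are positive and depend only on $r$ and $d$.

Maiorov [10] proved that $\operatorname{dist}(W_2^{r,d},\mathcal R_n,L_2)\asymp n^{-r/(d-1)}$, and that this order is attained with fixed centers on the unit sphere. We ask which sets can replace the sphere. That is, we study the quantity
$$e_n(\mathcal A)=\inf_{a_1,\dots,a_n\in\mathcal A}\operatorname{dist}\bigl(W_2^{r,d},\mathcal R(a_1,\dots,a_n),L_2\bigr).$$
In particular, can a set of centers give density, but only slow convergence?

For ridge functions the best order is the same (see Maiorov [9] and, for recent extensions, Geuchen et al. [7]). There the question is easy, because the problem splits by homogeneity. By Lin and Pinkus [8], every set of directions that gives density contains $\binom{s+d-1}{d-1}$ directions which reproduce $\mathcal P_{d,s}$. Radial functions admit no such splitting.

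For radial functions the density problem has been studied. Lin and Pinkus observed that $\mathcal R(\mathcal A)$ is dense in $C(\mathbf R^d)$, with uniform convergence on compact sets, if no nonzero harmonic polynomial vanishes on $\mathcal A$ (see [1,2]). This condition is not necessary. Confirming a conjecture of Lin and Pinkus, Agranovsky and Quinto [2] proved that in the plane density fails exactly when all but finitely many points of $\mathcal A$ lie on a Coxeter system, that is, on finitely many concurrent lines with equal consecutive angles. See also [12], and [1] for $d=3$.

Thus any infinite subset of the hyperbola $x_1x_2=1$ gives density. However, the proof in [2] applies analytic microlocal analysis to a compactly supported annihilator. It gives no rate of approximation, no representation of polynomials, and no estimate for a finite set of centers. We obtain all three by an algebraic argument which does not use the theorem of [2].

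## 2. Main results

**Theorem 2.1.** *Let $\mathcal A\subset\mathbf R^2$ be any set for which $\mathcal R(\mathcal A)$ is dense in $C(\mathbf R^2)$. Then*

1. *for every natural $s$ there is a set $A\subset\mathcal A$ of at most $2s+3$ points such that $\mathcal P_{2,s}\subset\mathcal R(A)$, and polynomial profiles of degree at most $s+1$ suffice;*
2. *for every natural $n$,*
$$c_1n^{-r}\le e_n(\mathcal A)\le c_2n^{-r},$$
*where $c_1$ and $c_2$ depend only on $r$.*

*For each $s\ge2$ there is such a set $\mathcal A$ in which no $2s+2$ points reproduce $\mathcal P_{2,s}$, even with arbitrary continuous profiles.*

We deduce statements 1 and 2 from a theorem that applies to every planar set. Let $G$ be a finite group of isometries of the plane generated by reflections; the trivial group is allowed. Let $\Sigma_G$ be the union of its mirrors, and let $m_G(\mathcal A)$ be the number of $G$-orbits that meet $\mathcal A\setminus\Sigma_G$. Put
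$$\kappa(\mathcal A)=\min_G\,|G|\,\bigl(1+m_G(\mathcal A)\bigr).$$
This number is infinite exactly when $\mathcal A$ satisfies the density criterion of Agranovsky and Quinto. For $n$ points, no three of them collinear, it equals $n$ or $n+1$.

**Theorem 2.2.** *Let $\mathcal A\subset\mathbf R^2$ be any set and $\kappa=\kappa(\mathcal A)$. Then*

1. *if $s\ge1$ and $\kappa>s^2+4s$, then at most $2s+3$ points of $\mathcal A$ reproduce $\mathcal P_{2,s}$ with polynomial profiles of degree at most $s+1$;*
2. *we have*
$$c_1\kappa^{-r}\le\sup_{b\in\mathbf R^2}\operatorname{dist}\bigl(W_2^{r,2},\mathcal R(\mathcal A-b),L_2\bigr)\le c_2\kappa^{-r/2},$$
*where both bounds are zero if $\kappa=\infty$.*

The supremum is the worst error over all unit disks, so this is a quantitative form of the Agranovsky–Quinto theorem. We do not know whether $r/2$ can be replaced by $r$ for all sets. On algebraic curves without lines we obtain the exact order for *every* choice of centers.

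**Consequence 2.3.** *Let $\Gamma\subset\mathbf R^2$ be an algebraic curve of degree $D$ that contains no straight line, and let $a_1,\dots,a_n$ be any distinct points of $\Gamma$. Then $\mathcal P_{2,s}\subset\mathcal R(a_1,\dots,a_n)$ whenever $n>D(s+2)$, and*
$$c_1n^{-r}\le\operatorname{dist}\bigl(W_2^{r,2},\mathcal R(a_1,\dots,a_n),L_2\bigr)\le c_2D^rn^{-r}.$$

If the constant may depend on the set, then density near the unit disk is enough.

**Consequence 2.4.** *Let $\mathcal A\subset\mathbf R^2$, and let $\mathcal R(\mathcal A)$ be dense in $L_2(\{|x|\le R\})$ for some $R>1$. Then $c_1n^{-r}\le e_n(\mathcal A)\le c(\mathcal A,r)\,n^{-r}$.*

It was shown in [10] that the least $n$ with $\mathcal P_{d,s}\subset\mathcal R_n$ has order $s^{d-1}$. The last theorem gives the constant.

**Theorem 2.5.** *Let $d\ge2$ and $s\ge1$. Then*

1. *the inclusion $\mathcal P_{d,s}\subset\mathcal R(a_1,\dots,a_n)$ requires $n\ge N_s$, and it holds for some $N_s$ points of any set on which no nonzero element of $H_s$ vanishes, for example of the unit sphere;*
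2. *the least $n$ with $\mathcal P_{d,s}\subset\mathcal R_n$ satisfies $N_s-cs^{d-3/2}\le n\le N_s$, and so is asymptotic to $2s^{d-1}/(d-1)!$.*

Ridge functions are locally uniform limits of radial functions [10, Section 2]. Hence $\mathcal P_{d,s}$ lies in the closure of $\mathcal R_n$ already for $n=\binom{s+d-1}{d-1}$, which is asymptotically half the number needed for exact representation. By Lemma 7.1 below, it does not matter whether the inclusions in these theorems are understood on $\mathbf R^d$ or on a ball.

The proofs are arranged as follows. In Section 3 we show that $N_m$ centers from $\mathcal A$ generate all radial polynomials with centers in $\mathcal A$ and profiles of degree $m$. We also show that if profiles of degree $s+1$ fail to reproduce $\mathcal P_{d,s}$, then a biharmonic polynomial vanishes on $\mathcal A$ together with its nonzero Laplacian. Section 4 contains the main step: in the plane, two such polynomials have no common curve other than a straight line. The upper and lower estimates are proved in Sections 5 and 6. In Sections 7 and 8 we count the necessary centers. Standard facts are collected in the appendix.

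## 3. Radial polynomials and their moments

In this section $d\ge2$ is arbitrary. Introduce the spaces
$$\mathcal R^m(\mathcal A)=\operatorname{span}\{\rho_a^j:\ a\in\mathcal A,\ 0\le j\le m\},\qquad
\mathcal Q_m=\operatorname{span}\{|x|^{2i}x^\alpha:\ i+|\alpha|\le m\}.$$
Both $\mathcal R^m(\mathcal A)$ and $\mathcal P_{d,m}$ lie in $\mathcal Q_m$. Let $H_l^{\rm hom}$ denote the homogeneous harmonic polynomials of degree $l$. By A.1,
$$\mathcal Q_m=\bigoplus_{i+l\le m}|x|^{2i}H_l^{\rm hom},\qquad \Delta\rho_a^j=2j(2j+d-2)\rho_a^{j-1}.\tag{1}$$
It follows that $\Delta\mathcal Q_{m+1}=\mathcal Q_m$ and that the harmonic elements of $\mathcal Q_m$ form the space $H_m$. A biharmonic element of $\mathcal Q_m$ has only components with $i\le1$, so its degree is at most $m+1$.

The first lemma is known in substance; see [11], and [5] for related spaces.

**Lemma 3.1.** *The polynomials $\rho_a^m$, $a\in\mathbf R^d$, span $\mathcal Q_m$.*

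**Proof.** Their span is finite-dimensional and translation invariant, hence invariant under $\Delta$. By (1) it contains $(t\rho_a+t')^m$ for all real $t,t'$. The functions $t\rho_a+t'$ are dense among the linear combinations of $1,x_1,\dots,x_d,|x|^2$. By A.3, the $m$th powers of these combinations span $\mathcal Q_m$. □

**Lemma 3.2.** *Let $\mathcal A\subset\mathbf R^d$, and let $\nu$ be the dimension of the space of harmonic polynomials in $\mathcal R^m(\mathcal A)$. Then $\nu\le\min\{N_m,\operatorname{card}\mathcal A\}$, and $\mathcal R^m(\mathcal A)=\mathcal R^m(A)$ for some set $A\subset\mathcal A$ of $\nu$ points.*

**Proof.** Put $M=\mathcal R^m(\mathcal A)$. Since $M\subset\mathcal Q_m$, we have $\nu\le N_m$. The operator $\Delta$ maps $M$ into itself with a kernel of dimension $\nu$, so $\dim(M/\Delta M)=\nu$.

By (1), $\rho_a^j\in\Delta M$ for $a\in\mathcal A$ and $j<m$. Hence the quotient has a basis consisting of the classes of $\rho_a^m$, $a\in A$, where $A\subset\mathcal A$ has $\nu$ points. Thus $M=\mathcal R^m(A)+\Delta M$. We iterate this equality, using $\Delta\mathcal R^m(A)\subset\mathcal R^m(A)$ and $\Delta^{m+1}M=0$, and obtain $M=\mathcal R^m(A)$. □

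Let $\Lambda$ be any real linear functional on the space of all polynomials. Its moments are the functions $Q_j(a)=\Lambda(\rho_a^j)$. As $|x-a|$ is symmetric in $x$ and $a$,
$$Q_j\in\mathcal Q_j,\qquad \Delta Q_j=2j(2j+d-2)Q_{j-1},\qquad Q_{-1}=0.\tag{2}$$
Looking at the first nonzero moment is the argument of Lin and Pinkus (see [2]). We also keep the next moment.

**Lemma 3.3.** *Let $\mathcal A\subset\mathbf R^d$.*

1. *If $\mathcal P_{d,s}\not\subset\mathcal R^s(\mathcal A)$, then a nonzero element of $H_s$ vanishes on $\mathcal A$.*
2. *If $\mathcal P_{d,s}\not\subset\mathcal R^{s+1}(\mathcal A)$, then there is $Q\in\mathcal P_{d,s+2}$ such that $\Delta Q$ is a nonzero element of $H_s$ and $Q=\Delta Q=0$ on $\mathcal A$.*

**Proof.** Let $m=s$ in the first case and $m=s+1$ in the second. Choose $\Lambda$ that vanishes on $\mathcal R^m(\mathcal A)$ but not on $\mathcal P_{d,s}$. Then $Q_0,\dots,Q_m$ vanish on $\mathcal A$, and $Q_s\not\equiv0$ by Lemma 3.1. Let $j\le s$ be the first index with $Q_j\not\equiv0$. By (2), $Q_j\in H_j$. In the second case take $Q=Q_{j+1}$. It is a biharmonic element of $\mathcal Q_{j+1}$, so $\deg Q\le j+2$. □

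## 4. Common zeros of a biharmonic polynomial and its Laplacian

In Sections 4–6 we take $d=2$. Curves on which a harmonic function vanishes were studied by Flatto, Newman and Shapiro [6]. Many of them are not straight. The next lemma shows that one more equation excludes all of these in the polynomial case. The expansion of the inverse of a polynomial at infinity, used in its proof, is a classical device (see Ritt [14]).

**Lemma 4.1.** *Let $Q$ be a real polynomial on $\mathbf R^2$ with $\Delta^2Q=0$ and $\Delta Q\not\equiv0$. Then every common irreducible factor of $Q$ and $\Delta Q$ over $\mathbf C$ has degree one.*

**Proof.** Assume that $\Psi$ is a common irreducible factor of degree $D\ge2$.

*Step 1. Normalization.* We regard $z=x_1+ix_2$ and $w=x_1-ix_2$ as independent variables. Since $\Delta Q=4Q_{zw}$ is real and harmonic,
$$Q_{zw}=u(z)-v(w),\qquad \deg u=\deg v=k\ge D.$$
Reality will not be used again. We may make complex affine changes of $z$ and of $w$ separately, and multiply $Q$ by a constant. So we may assume that $u$ and $v$ are monic and have no terms of degree $k-1$.

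The leading form of $\Psi$ divides $z^k-w^k$. After multiplying $\Psi$ by a constant, it equals $\prod_{\eta\in E}(w-\eta z)$, where $E$ is a set of $D$ roots of the equation $\eta^k=1$. Multiplying $w$ by one of these roots, we arrange that $1\in E$. The set $E$ generates the group of all $M$th roots of unity for some divisor $M\ge2$ of $k$.

*Step 2. The branches at infinity.* We use formal Laurent series in decreasing powers; $O(\tau^p)$ denotes a series with exponents at most $p$. Inverting $u^{1/k}$ and $v^{1/k}$, we find series $z_0(\sigma)$ and $w_0(\sigma)$, both of the form $\sigma+O(\sigma^{-1})$, with $u(z_0)=v(w_0)=\sigma^k$.

Let $\tau(\sigma)$ be the sum of those terms of $z_0(\sigma)$ whose exponents are congruent to $1$ modulo $M$. This series commutes with multiplication by $M$th roots of unity, and so does its inverse $\sigma(\tau)=\tau+O(\tau^{-1})$. Put
$$Z(\tau)=z_0(\sigma(\tau)),\qquad W(\tau)=w_0(\sigma(\tau)),\qquad t(\tau)=\sigma(\tau)^k,$$
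and write $W_\eta(\tau)=W(\eta\tau)$ for $\eta\in E$. Then $Z$ and $W$ have the form $\tau+O(\tau^{-1})$, and $u(Z)=v(W_\eta)=t$. All exponents in $\sigma(\tau)^p$ are congruent to $p$ modulo $M$. Therefore
$$Z(\tau)-\tau\ \text{ has no terms with exponent congruent to }1\text{ modulo }M.\tag{3}$$

The polynomial $\Psi(Z,w)$ is monic of degree $D$ in $w$ and divides $v(w)-t$. The latter has the simple roots $w_0(\zeta\sigma(\tau))$, $\zeta^k=1$. The coefficient of $\tau^D$ in $\Psi(Z,w_0(\zeta\sigma(\tau)))$ is $\prod_{\eta\in E}(\zeta-\eta)$, so only the roots with $\zeta\in E$ can occur. Hence
$$\Psi(Z,w)=\prod_{\eta\in E}(w-W_\eta).\tag{4}$$

If $Z=W=\tau$, then (4) shows that $\Psi$ is reducible. So for some $m\ge2$ and $(\alpha,\beta)\ne(0,0)$,
$$Z=\tau+\alpha\tau^{1-m}+O(\tau^{-m}),\qquad W=\tau+\beta\tau^{1-m}+O(\tau^{-m}).$$
Consequently
$$\delta_\eta:=W_\eta-\eta Z=c_\eta\tau^{1-m}+O(\tau^{-m}),\qquad c_\eta=\beta\eta^{1-m}-\alpha\eta.\tag{5}$$
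We shall prove that all the numbers $c_\eta$ vanish.

*Step 3. Orthogonality relations.* Let $1\le j\le m-1$. By (4) and Newton's identities, the series
$$\sum_{\eta\in E}\bigl(W_\eta^j-\eta^jZ^j\bigr)=j\Bigl(\sum_{\eta\in E}\eta^{j-1}c_\eta\Bigr)\tau^{j-m}+O(\tau^{j-m-1})$$
is a polynomial in $Z$. It contains only negative powers of $\tau$, so it is zero. Taking $j=1$ and $j=m-1$, we get
$$\sum_{\eta\in E}c_\eta=0,\qquad \sum_{\eta\in E}\eta^{m-2}c_\eta=0.\tag{6}$$

*Step 4. The equation $Q=0$.* We claim that there are constants $C_1,C_2$ with
$$c_\eta=C_1+C_2\eta^{2-m},\qquad\eta\in E.\tag{7}$$
Choose antiderivatives $U$ of $u$ and $V$ of $v$ so that the series $U(Z)$ and $V(W)$ have no constant terms. Then, for some polynomials $u_1$ and $v_1$,
$$Q=wU(z)-zV(w)+u_1(z)-v_1(w).$$
The series $S_\eta=V(W_\eta)-\eta U(Z)$ has no constant term, and
$$S_\eta'=t\,\delta_\eta'=(1-m)c_\eta\tau^{k-m}+O(\tau^{k-m-1}).$$
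A derivative contains no term $\tau^{-1}$. So if $m=k+1$, then all $c_\eta=0$ and (7) holds.

If $m\ne k+1$, then
$$S_\eta=\frac{1-m}{k+1-m}\,c_\eta\tau^{k+1-m}+O(\tau^{k-m}).$$
Since $U(Z)=\tau^{k+1}/(k+1)+O(\tau^k)$, we obtain
$$W_\eta U(Z)-ZV(W_\eta)=\delta_\eta U(Z)-ZS_\eta
=\frac{mk\,c_\eta}{(k+1)(k+1-m)}\,\tau^{k+2-m}+O(\tau^{k+1-m}).$$
But $Q(Z,W_\eta)=0$, because $\Psi$ divides $Q$. Hence the left side equals $v_1(W(\eta\tau))-u_1(Z(\tau))$. In this series the coefficient of $\tau^{k+2-m}$ has the form $C'\eta^{k+2-m}+C''$, with $C',C''$ independent of $\eta$. As $\eta^k=1$, this proves (7).

*Step 5. Conclusion.* From (6), (7) and $|\eta|=1$ it follows that
$$\sum_{\eta\in E}|c_\eta|^2=\overline{C_1}\sum_{\eta\in E}c_\eta+\overline{C_2}\sum_{\eta\in E}\eta^{m-2}c_\eta=0.$$
Taking $\eta=1$ in (5), we find $\alpha=\beta\ne0$. Then $\eta^m=1$ for every $\eta\in E$, so $M$ divides $m$. The term $\alpha\tau^{1-m}$ of $Z$ now contradicts (3). □

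We also need the reflection principle in the following form:

(R) *If a polynomial $P$ vanishes on a line $L$ and $\Delta P$ is odd with respect to $L$, then $P$ is odd with respect to $L$.*

Indeed, the even part of $P$ is harmonic and has zero Cauchy data on $L$.

**Lemma 4.2.** *Let $Q$ be as in Lemma 4.1, with $\deg\Delta Q\le s$ and $\deg Q\le s+2$, where $s\ge1$. Then the set $X=\{x\in\mathbf R^2:Q(x)=\Delta Q(x)=0\}$ satisfies $\kappa(X)\le s^2+4s$.*

**Proof.** The set $X$ contains at most $s$ lines. By (R), applied first to $\Delta Q$ and then to $Q$, the reflection in any of these lines preserves $X$, and so permutes the lines.

If there are at least two lines, then no two are parallel, since otherwise the reflections would produce infinitely many. The reflections fix the centroid of the finite set of intersection points, so all the lines pass through it. By symmetry their consecutive angles are equal. In every case, therefore, the union of the lines is $\Sigma_G$ for a finite reflection group $G$ with $|G|\le2s$.

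Let $l$ be the degree of the greatest common divisor of $Q$ and $\Delta Q$. By Lemma 4.1 this divisor is a product of $l$ linear factors. The real zero set of each factor is a line or has at most one point. Applying Bézout's theorem to the two quotients, we get
$$\operatorname{card}(X\setminus\Sigma_G)\le l+(s-l)(s+2-l)\le s(s+2).$$
The group $G$ acts freely on $X\setminus\Sigma_G$. Hence $|G|(1+m_G(X))\le2s+s(s+2)$. □

## 5. When the centers reproduce the polynomial space

**Proof of Theorem 2.2 (Statement 1 and the upper bound).** Suppose that $\mathcal P_{2,s}\not\subset\mathcal R^{s+1}(\mathcal A)$. By Lemma 3.3, $\mathcal A$ lies in a set $X$ as in Lemma 4.2, whence $\kappa\le\kappa(X)\le s^2+4s$. So if $\kappa>s^2+4s$, then $\mathcal P_{2,s}\subset\mathcal R^{s+1}(\mathcal A)$. By Lemma 3.2 we may replace $\mathcal A$ here by a subset of at most $N_{s+1}=2s+3$ points. This is statement 1.

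The inclusion is preserved by translations of $\mathcal A$. By Jackson's theorem A.2, the supremum in statement 2 is therefore at most $cs^{-r}$ whenever $s^2+4s<\kappa$. For $6\le\kappa<\infty$ take the largest such $s$, and for $\kappa=\infty$ let $s\to\infty$. For $\kappa\le5$ use the trivial bound $1$. □

**Proof of Consequence 2.3 (Inclusion and upper bound).** If the inclusion fails, then all $n$ points are common zeros of the polynomials $Q$ and $\Delta Q$ from Lemma 3.3. Factor the equation of $\Gamma$ over $\mathbf C$.

By Lemma 4.1, an irreducible factor of degree $D'\ge2$ is coprime to $Q$ or to $\Delta Q$. So it vanishes at no more than $D'(s+2)$ of the points. A linear factor has at most one real zero, because $\Gamma$ contains no line. Thus $n\le D(s+2)$.

For $n>3D$ the upper estimate follows from A.2, with the largest $s$ such that $D(s+2)<n$. For $n\le3D$ it is trivial. □

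## 6. Approximation with centers on the mirrors of a reflection group

The next lemma is a planar version, with an explicit constant, of the bound on the number of independent moments of a radial function in [10, Sections 5 and 6]. Let $\Pi_k$ be the orthogonal projector of $L_2$ onto $\mathcal P_{2,k}$.

**Lemma 6.1.** *For $b\in\mathbf R^2$ and $k\ge2$ we have $\dim\Pi_k\mathcal R(b)\le2k+1$.*

**Proof.** For $b=0$ the image consists of radial polynomials, and the bound is clear. Let $b\ne0$, and let $\partial_\theta$ be the angular derivative about $b$. Consider the map
$$\mathcal P_{2,k-2}\to\mathcal P_{2,k},\qquad q\mapsto\partial_\theta\bigl((1-|x|^2)q\bigr).$$
It is injective, because a polynomial that is radial about $b$ and vanishes on the unit circle vanishes on an annulus. Integration in polar coordinates about $b$ shows that its range is orthogonal to $\mathcal R(b)$ in $L_2$. The range has codimension $2k+1$ in $\mathcal P_{2,k}$. □

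For a finite reflection group $G$ define $Tf=\sum_{\gamma\in G}(\operatorname{sgn}\gamma)\,f\circ\gamma$, where $\operatorname{sgn}\gamma$ is the determinant of the linear part of $\gamma$.

**Lemma 6.2.** *Let $G$ fix the origin, and let $m=m_G(\mathcal A)<\infty$. Then*
$$\operatorname{dist}(W_2^{r,2},\mathcal R(\mathcal A),L_2)\ge c\,\bigl(|G|(m+1)\bigr)^{-r}.$$

**Proof.** Let $b_1,\dots,b_m$ represent the orbits that meet $\mathcal A\setminus\Sigma_G$. Put $\lambda=K|G|(m+1)$, where $K$ is a large absolute constant.

A fundamental sector of $B^2$ has angle $2\pi/|G|$, and so contains a rectangle with sides of orders $1$ and $1/|G|$. Hence it contains at least $c_3\lambda^2/|G|$ disjoint disks of radius $1/\lambda$, where $c_3$ is absolute. Denote their centers by $x_i$.

Fix a nonzero smooth radial function $\varphi$ supported in the open unit disk. Let $Y$ be the span of the functions $T[\varphi(\lambda(\cdot-x_i))]$. All the bumps involved have disjoint supports. Therefore
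$$\dim Y\ge c_3K(m+1)\lambda,\qquad \|f\|_{W_2^{j,2}}\le c(j)\lambda^j\|f\|_{L_2}\quad(f\in Y,\ j\ge1).\tag{8}$$
By A.2 with smoothness $1$, there is an integer $k$ with $2\le k\le c_4\lambda$, $c_4$ absolute, such that $\|f-\Pi_kf\|_{L_2}\le\frac12\|f\|_{L_2}$ on $Y$.

For large $K$ we have $\dim Y>m(2k+1)$. By Lemma 6.1, some nonzero $f\in Y$ is orthogonal to all the spaces $\Pi_k\mathcal R(b_i)$. Then $p=\Pi_kf$ is orthogonal to each $\mathcal R(b_i)$. Since $p\circ\gamma=(\operatorname{sgn}\gamma)p$, it is also orthogonal to each $\mathcal R(\gamma b_i)$, and to $\mathcal R(a)$ for $a\in\Sigma_G$.

Thus $p\perp\mathcal R(\mathcal A)$, and for every $h\in\mathcal R(\mathcal A)$,
$$\|f-h\|_{L_2}\ge\frac{\langle f,p\rangle}{\|p\|_{L_2}}=\|p\|_{L_2}\ge\tfrac12\|f\|_{L_2}\ge c\lambda^{-r}\|f\|_{W_2^{r,2}},$$
where the last inequality is (8). □

**Proof of the lower bounds in Section 2.** For Theorem 2.2, take a group that attains the minimum in the definition of $\kappa$, let $b$ be a fixed point of this group, and apply Lemma 6.2 to $\mathcal A-b$. For the trivial group the lemma gives the bound $c(n+1)^{-r}$ for any $n$ centers. This is the lower bound in Theorem 2.1 and in Consequences 2.3 and 2.4. □

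**Proof of Theorem 2.1 (Statements 1 and 2).** Density in $C(\mathbf R^2)$ implies density in $L_2$ on every disk. By the lower bound of Theorem 2.2, $\kappa(\mathcal A)=\infty$. So statement 1 of that theorem applies for every $s$. For $n\ge5$, the upper estimate follows from A.2 with $s=\lfloor(n-3)/2\rfloor$. For $n<5$ it is trivial. □

**Proof of Consequence 2.4 (Upper bound).** If $\kappa(\mathcal A)=\infty$, the preceding argument applies. Otherwise all but finitely many points of $\mathcal A$ lie on the mirrors of a finite group. Let $G$ be generated by the reflections in those mirrors that contain infinitely many points of $\mathcal A$. Then $m_G(\mathcal A)<\infty$.

The group $G$ has no fixed point in $B^2$. Indeed, Lemma 6.2, rescaled to a small disk about such a point, would contradict the density assumption. By convexity, no orbit of $G$ lies entirely in $B^2$.

Take a smooth function $\psi$ that is zero on $B^2$ and positive elsewhere. Then $\chi=\psi/\sum_\gamma\psi\circ\gamma$ is smooth and $\sum_\gamma\chi\circ\gamma=1$. Extend $f\in W_2^{r,2}$ to the plane by a bounded extension operator, and put $\tilde f=f-\chi\,Tf$. We have $\tilde f=f$ on $B^2$ and $T\tilde f=0$.

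Let $\Omega\supset B^2$ be a $G$-invariant disk, and let $p$ be the orthogonal projection of $\tilde f$ onto $\mathcal P_{2,s}$ in $L_2(\Omega)$. Then $Tp=0$, and by A.2,
$$\|f-p\|_{L_2}\le c(\mathcal A,r)s^{-r}.$$

We show that $p\in\mathcal R^s(\mathcal A)$. Let $\Lambda$ vanish on this space. Its moments $Q_0,\dots,Q_s$ vanish on each generating mirror. By (2), (R) and induction, they are odd with respect to that mirror. Lemma 3.1 now gives $\Lambda(q\circ\gamma)=(\operatorname{sgn}\gamma)\Lambda(q)$ for $q\in\mathcal Q_s$ and $\gamma\in G$. Hence $|G|\Lambda(p)=\Lambda(Tp)=0$, as required.

By Lemma 3.2, the space $\mathcal R^s(\mathcal A)$ is generated by at most $2s+1$ centers from $\mathcal A$. This proves the estimate. □

## 7. Reduction of continuous profiles to polynomial ones

Let again $d\ge2$ be arbitrary. To bound the number of centers from below, we must show that non-polynomial profiles do not help. The finite-dimensionality argument in the next proof is the classical one from web geometry [3].

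**Lemma 7.1.** *Let $a_1,\dots,a_n$ be distinct, and let a polynomial $p$ coincide on some open ball with an element of $\mathcal R(a_1,\dots,a_n)$. Then $p\in\mathcal R^m(a_1,\dots,a_n)$ for some $m$.*

**Proof.** Let $p\in\mathcal P_{d,s}$. Convolve the representation with a smooth radial function of small support that has integral $1$ and vanishing moments of orders $1,\dots,s$. This preserves $p$ and makes each summand smooth and radial about the same center. The new representation holds on a smaller open ball $\Omega$. We choose $\Omega$ so that the vectors $x-a_k$ are nonzero and pairwise non-parallel for $x\in\Omega$.

Let $\mathcal V$ be the complex space of tuples $(F_1,\dots,F_n)$ of functions on $\Omega$ such that $F_k=g_k(\rho_{a_k})$ with smooth $g_k$, and $\sum F_k$ is a polynomial of degree at most $s$. It suffices to prove that all such $g_k$ are polynomials on the intervals $\rho_{a_k}(\Omega)$.

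*The space $\mathcal V$ is finite-dimensional.* It is enough to consider tuples with zero sum. Put
$$y(x)=\bigl(g_k^{(j)}(\rho_{a_k}(x))\bigr)_{1\le k\le n,\ 0\le j<n}.$$
Differentiating the sum $n$ times in a direction $\xi$, we express
$$\sum_k g_k^{(n)}(\rho_{a_k}(x))\,\bigl(2\xi\cdot(x-a_k)\bigr)^n$$
linearly through $y(x)$. By A.3, the $n$ forms in $\xi$ occurring here are linearly independent. So each $g_k^{(n)}(\rho_{a_k}(x))$ is a linear function of $y(x)$, with smooth coefficients that do not depend on the tuple. Thus $y$ satisfies a fixed linear differential system along every segment in $\Omega$, and is determined by its value at the center of $\Omega$.

*The components are analytic on $\mathbf R^d$.* The Laplacian acts on $\mathcal V$ componentwise. On profiles it acts as $4t\partial_t^2+2d\,\partial_t$. Some nonzero polynomial in $\Delta$ annihilates $\mathcal V$, so each $g_k$ solves a linear differential equation with analytic coefficients and no singular points on $(0,\infty)$.

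Hence $F_k$ extends to a real-analytic radial function on $\mathbf R^d\setminus\{a_k\}$. The sum of these extensions is still a polynomial on the connected set $\mathbf R^d\setminus\{a_1,\dots,a_n\}$. This identity shows that $F_k$ is analytic at $a_k$ as well. Near $a_k$ it is therefore a power series in $\rho_{a_k}$.

*The Laplacian is nilpotent on $\mathcal V$.* Suppose that $\Delta F_k=\lambda^2F_k$ for all $k$, with $\lambda\in\mathbf C\setminus\{0\}$. By (1), the power series of $F_k$ is determined by its constant term $C_k$. Hence
$$F_k(x)=C_k\int_{S^{d-1}}e^{\lambda\xi\cdot(x-a_k)}\,d\xi,$$
where $d\xi$ is the normalized measure. The polynomial $q=\sum F_k$ satisfies $\Delta q=\lambda^2q$, so $q=0$. Differentiating at $x=0$, we see that $\sum_kC_ke^{-\lambda\xi\cdot a_k}$ is orthogonal on the sphere to all polynomials, and so vanishes there.

Choose orthonormal vectors $e,e'$ such that the numbers $b_k=a_k\cdot(e-ie')$ are distinct. On the great circle through $e$ and $e'$ we obtain
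$$\sum_kC_k\exp\bigl(-\tfrac\lambda2(b_k\zeta+\bar b_k\zeta^{-1})\bigr)=0$$
for $|\zeta|=1$, and therefore for all $\zeta\ne0$. Let $\zeta\to\infty$ along a ray on which the numbers $\operatorname{Re}(\lambda b_k\zeta)$ are distinct. The terms have different exponential rates, so all $C_k=0$. Thus $\Delta$ has no nonzero eigenvalue on $\mathcal V$.

So a power of $\Delta$ annihilates every component $F_k$. By (1), the power series of $F_k$ in $\rho_{a_k}$ terminates. □

## 8. The least number of centers

**Proof of Theorem 2.5.** 1. Let $\mathcal P_{d,s}\subset\mathcal R(a_1,\dots,a_n)$. Applying Lemma 7.1 to a basis of $H_s$, we get $H_s\subset\mathcal R^m(a_1,\dots,a_n)$ for some $m$. Lemma 3.2 then gives $N_s\le n$. The existence of $N_s$ suitable points follows from Lemmas 3.3 and 3.2. The unit sphere satisfies the hypothesis by the maximum principle.

2. The upper bound follows from statement 1. For the lower bound, let $\mathcal P_{d,s}\subset\mathcal R_n$ and $\delta=N_s-n>0$. Put $N_j=0$ for $j<0$.

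For any $m$ and any centers, the space $M=\mathcal P_{d,s}\cap\mathcal R^m(a_1,\dots,a_n)$ is invariant under $\Delta$. By Lemma 3.2,
$$\dim M=\sum_{i\ge0}\dim(\ker\Delta\cap\Delta^iM)\le\sum_{i\ge0}\min\{n,N_{s-2i}\}.\tag{9}$$

The set of all $(a_1,\dots,a_n,p)$ with $p\in M$ is semialgebraic. By A.3, its dimension is at most $nd$ plus the right side of (9). By Lemma 7.1, the projections of these sets for $m=1,2,\dots$ cover $\mathcal P_{d,s}$. So one of the projections has the full dimension $\sum_iN_{s-2i}$. Consequently
$$\sum_{i\ge0}(N_{s-2i}-n)_+\le nd\le c_1s^{d-1}.$$

We have $N_j-N_{j-2}\le c_2s^{d-2}$ for $j\le s$. Hence each term with $0\le i\le\delta/(2c_2s^{d-2})$ is at least $\delta/2$. It follows that $\delta^2\le4c_1c_2s^{2d-3}$. □

**Proof of Theorem 2.1 (Sharpness).** Let $d=2$ and $s\ge2$. Put $h=\operatorname{Re}(x_1+ix_2)^s-1$. This polynomial equals $(z^s+w^s-2)/2$ and is irreducible. Its real zero set $\Gamma$ is infinite.

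An element of $H_{s+1}$ with infinitely many zeros on $\Gamma$ has the form $h\ell$, where $\deg\ell\le1$. From $0=\Delta(h\ell)=2\nabla h\cdot\nabla\ell$ and $s\ge2$ it follows that $\ell$ is constant. Let $Y$ be a complement of $\mathbf Rh$ in $H_{s+1}$. Then $\dim Y=2s+2$, and every nonzero element of $Y$ has finitely many zeros on $\Gamma$.

We choose an infinite sequence $\mathcal A\subset\Gamma$ such that the evaluations at any $2s+2$ of its points are linearly independent on $Y$. This is done by induction. For each set of at most $2s+1$ earlier points, fix a nonzero element of $Y$ that vanishes on it, and take the next point outside the zeros of these finitely many polynomials.

Every line meets $\mathcal A$ in a finite set, so $\kappa(\mathcal A)=\infty$. By Theorem 2.2 the space $\mathcal R(\mathcal A)$ contains all polynomials, and hence is dense in $C(\mathbf R^2)$.

Let $A\subset\mathcal A$ have $2s+2$ points. Starting from $P_s=h$, we construct polynomials $P_j\in\mathcal Q_j$, $j\ge s$, such that
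$$\Delta P_{j+1}=P_j,\qquad P_j=0\ \text{ on }A.$$
Given $P_j$, take any preimage of it under $\Delta$ in $\mathcal Q_{j+1}$, and subtract the element of $Y$ that interpolates this preimage on $A$.

Fix $m\ge s$. By Lemma 3.1, $P_m$ is the moment $Q_m$ of a finite linear combination $\Lambda$ of point evaluations. By (2), $Q_j$ is a nonzero multiple of $P_j$ for $s\le j\le m$, and $Q_j=0$ for $j<s$. Thus $\Lambda$ vanishes on $\mathcal R^m(A)$.

However, $\Lambda$ does not vanish on $\mathcal P_{2,s}$. Otherwise $Q_s$ would have degree less than $s$, because $|x-a|^{2s}$ is homogeneous of degree $2s$ in $(x,a)$, whereas $\deg h=s$. So $\mathcal P_{2,s}\not\subset\mathcal R^m(A)$ for every $m$. By Lemma 7.1, $\mathcal P_{2,s}\not\subset\mathcal R(A)$. □

## Appendix A

We state the standard results used above.

**A.1. Harmonic decomposition** [15, Chapter 4]. One has $\mathcal P_{d,s}=\bigoplus_{2i+l\le s}|x|^{2i}H_l^{\rm hom}$. For $h\in H_l^{\rm hom}$,
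$$\Delta(|x|^{2i}h)=2i(2i+2l+d-2)|x|^{2i-2}h.$$

**A.2. Jackson's theorem** [16]. For a ball $\Omega$, natural numbers $r,s$ and $f\in W_2^r(\Omega)$,
$$\inf_{p\in\mathcal P_{d,s}}\|f-p\|_{L_2(\Omega)}\le c(r,\Omega)\,s^{-r}\|f\|_{W_2^r(\Omega)}.$$

**A.3. Algebraic facts.**

- The $m$th powers of linear forms span all forms of degree $m$. The $m$th powers of $n\le m+1$ pairwise non-proportional nonzero linear forms are linearly independent [13].
- Two coprime polynomials in two variables, of degrees $k$ and $l$, have at most $kl$ common zeros (Bézout).
- The projection of a semialgebraic set is semialgebraic and has no larger dimension. The dimension of the set is at most that of its projection plus the largest dimension of a fiber. A semialgebraic subset of $\mathbf R^N$ of dimension less than $N$ has measure zero [4].

## References

[1] M.L. Agranovsky, Ruled nodal surfaces of Laplace eigenfunctions and injectivity sets for the spherical mean Radon transform in $\mathbf R^3$, arXiv:1504.01250.

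[2] M.L. Agranovsky, E.T. Quinto, Injectivity sets for the Radon transform over circles and complete systems of radial functions, J. Funct. Anal. 139 (1996) 383–414.

[3] W. Blaschke, G. Bol, Geometrie der Gewebe, Springer, Berlin, 1938.

[4] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[5] C. de Boor, On interpolation by radial polynomials, Adv. Comput. Math. 24 (2006) 143–153.

[6] L. Flatto, D.J. Newman, H.S. Shapiro, The level curves of harmonic functions, Trans. Amer. Math. Soc. 123 (1966) 425–436.

[7] P. Geuchen, P. Salanevich, O. Schavemaker, F. Voigtlaender, On best approximation by multivariate ridge functions with applications to generalized translation networks, arXiv:2412.08453.

[8] V.Ya. Lin, A. Pinkus, Fundamentality of ridge functions, J. Approx. Theory 75 (1993) 295–311.

[9] V. Maiorov, On best approximation by ridge functions, J. Approx. Theory 99 (1999) 68–94.

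[10] V. Maiorov, On best approximation of classes by radial functions, J. Approx. Theory 120 (2003) 36–70.

[11] V. Maiorov, Representation of polynomials by linear combinations of radial basis functions, Constr. Approx. 37 (2013) 283–293.

[12] A. Pinkus, Density in approximation theory, Surv. Approx. Theory 1 (2005) 1–45.

[13] A. Pinkus, Ridge Functions, Cambridge University Press, Cambridge, 2015.

[14] J.F. Ritt, Prime and composite polynomials, Trans. Amer. Math. Soc. 23 (1922) 51–66.

[15] E.M. Stein, G. Weiss, Introduction to Fourier Analysis on Euclidean Spaces, Princeton University Press, Princeton, NJ, 1971.

[16] A.F. Timan, Theory of Approximation of Functions of a Real Variable, Macmillan, New York, 1963.
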